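# Rank-1 Matrix Completion with Gradient Flow and Large Random Initialization: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Unregularized gradient descent solves rank-1 matrix completion from a small random initialization, and the known sufficient size grows with the number of samples. When every entry is observed, gradient flow converges quickly no matter how large the initialization is. In this paper, we determine how large it can be when each entry of an $n\times n$ matrix is observed with probability $p$. We prove that gradient flow has a sharp threshold at the size
$$\exp\Big((0.640\ldots+o(1))\sqrt{np/\log n}\Big),$$
for all sample sizes between $n\,\mathrm{poly}(\log n)$ and $n^2/\mathrm{poly}(\log n)$. Below the threshold, the flow reaches the ground truth in logarithmic time. Above it, the flow stays far from the ground truth for a time exponential in $\sqrt{np/\log n}$. The transition is a failure of implicit regularization. A single entry suppresses the entries it is observed with, outgrows all of them together, and is then held in place by an almost monotone quantity.

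## 1 Introduction

Matrix completion asks for a low-rank matrix given a few of its entries [2]. The simplest nonconvex method applies gradient descent (GD) to the squared loss of a factorization. Its analysis depends on incoherence: no entry of the iterate should be much larger than the others. Incoherence can be enforced by a regularizer [7], but GD maintains it without one after a spectral initialization [3].

Kim and Chung [1] proved that this also happens after a small random initialization. For a symmetric rank-1 matrix of unit norm, they allow an initial norm $\beta_0$ up to $p^{1/4}/\mathrm{poly}(\log n)$, and they show that the trajectory follows that of the fully observed problem. They point out that their bound improves with $p$, and that no smallness is needed at $p=1$. Their bound is only a sufficient condition, which leads to the following question:

> *How large can a random initialization be before the missing entries change the convergence time?*

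We answer this question for gradient flow, including the constant in the exponent. The convergence time $(\frac12+o(1))\log n$ is achieved for all sizes from $1$ up to a threshold that is exponential in $\sqrt{np/\log n}$. Beyond the threshold, the convergence time exceeds every polynomial in $n$. This second regime has no counterpart in the fully observed problem.

**Related Works** Ma and Fattahi [4] extended the small-initialization guarantee to higher rank. Initializations that are not small were analyzed for phase retrieval [6] and for fully observed factorization [5], where the upper limit on the size comes from the step size. Gradient methods can fail or take exponential time on specially designed completion instances [8] and saddle landscapes [9]. Our lower bound concerns the standard random model, and the same instance is solved quickly from a smaller multiple of the same initial vector. We know of no earlier threshold of this kind for matrix completion.

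Several of our tools have antecedents. Leave-one-out trajectories are used in [1,3,4,6]. Retaining the linear response to the removed entry is the dynamical cavity method [10], which is used in physics for random Lotka–Volterra and related systems [11,12]. We need a rigorous version that holds for the most extreme entry, close to its blow-up. Our saddle escape argument adapts the two-point coupling of [13]. The quantity that traps the flow is a one-sided relative of the balancedness invariant of [14].

**Notations** We write
$$L=\log n,\qquad d=np,\qquad \nu=L^{-1/4}.$$
The entrywise product is $\circ$, and functions of vectors are applied entrywise. For $v\in\mathbb R^n$, let $D_v=\mathrm{diag}(v)$ and $\langle v\rangle=\frac1n\sum_jv_j$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\pm u\|=\min\{\|x+u\|,\|x-u\|\}$. The symbols $O,\lesssim,\asymp$ hide constants independent of $n$, and $n$ is always large.

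## 2 Problem Formulation

We use the noiseless model of [1]. The ground truth is $uu^\top$, where $\|u\|=1$ and $\|u\|_\infty^2=\mu/n$. A general eigenvalue $\lambda^\star$ is reduced to this case by rescaling $x$ by $\sqrt{\lambda^\star}$ and time by $\lambda^\star$. The symmetric mask $\delta$ has independent Bernoulli$(p)$ entries on and above the diagonal. We study
$$\dot x=-\nabla f(x),\qquad f(x)=\frac1{4p}\sum_{i,j}\delta_{ij}(x_ix_j-u_iu_j)^2,\qquad x(0)=\frac{\beta_0}{\sqrt n}\,g,$$
where $g\sim\mathcal N(0,I)$ is independent of $\delta$. Throughout, we assume
$$(\mu L)^{C_0}\le d\le n/L^{C_0}\tag{1}$$
for a large universal constant $C_0$.

The symbol $\varepsilon$ denotes a quantity of size $O((\mu L)^C/\sqrt d)$, and it may change from line to line. Exponents such as $C$ never depend on $C_0$. We choose $C_0$ last, so that $\varepsilon$ and $p$ are smaller than the finitely many powers of $1/L$ that we need.

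## 3 Main Results

Define
$$\tau(a,b)=\int_0^\infty\frac{dW}{a+bW+W^2/2},\qquad \tau^\star=\min\Big\{\tau(a,b):a,b\ge0,\ \frac a2+\frac{b^2}6\le1\Big\},$$
and let
$$\beta_c=\exp\Big(\frac{\tau^\star}2\sqrt{\frac{np}{\log n}}\Big).$$
Numerically, $\tau^\star\approx1.281$, attained near $(a,b)=(1.42,1.32)$. The proofs do not use this value, only the bounds $0<\tau^\star\le\tau(2,0)=\pi/2$.

**Theorem 3.1.** *Fix $\gamma\in(0,1)$, assume (1), and let $n^{-10}\le\beta_0\le\beta_c^{1-\gamma}$. With probability $1-o(1)$,*
$$\|x(t)\pm u\|\le e^{-(t-T^\star)/2}\quad\text{for all }t\ge T^\star:=\log\frac{\sqrt n}{\min\{\beta_0,1\}}+4\log\log n .$$

**Theorem 3.2.** *Fix $\gamma\in(0,1)$, assume (1), and let $\beta_0\ge\beta_c^{1+\gamma}$. Put $\Lambda=\beta_0/\beta_c^{1+\gamma/2}$, so that $\Lambda\ge\beta_c^{\gamma/2}$. With probability $1-o(1)$,*
$$\|x(t)\|\ge\Lambda\quad\text{for all }0\le t\le\Lambda^2 .$$

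**Initialization Size** More samples do permit a larger initialization, as suggested in [1]. For gradient flow, the exact law is $\log\beta_0\sim\frac{\tau^\star}{2}\sqrt{np/\log n}$. It does not depend on $u$.

**Convergence Time** To leading order, $T^\star$ agrees with the time in [1] for small $\beta_0$. It stops improving at $\beta_0=1$, and the bound then stays the same up to the threshold.

**Implicit Regularization** Above the threshold, the proof finds an entry with $x_i^2\ge p\|x\|^2$ before time $1$. The incoherence parameter of the trajectory thus grows from $O(\log n)$ to at least $np$.

**Step Size** A constant step size $\eta$ has to shrink like $\beta_0^{-2}$ even under full observation [5]. We use gradient flow to separate this effect from that of the missing entries. For each $n$ and each finite horizon, both theorems transfer to GD with sufficiently small $\eta$, with $t=\eta k$ at iteration $k$ and an arbitrarily small additive error. We do not give an explicit bound on $\eta$.

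## 4 Fully Observed Case and Proof Sketch

Let $B=(\delta-p\mathbf 1\mathbf 1^\top)/\sqrt d$. The rescaled observation is
$$M^\circ=p^{-1}\delta\circ uu^\top=uu^\top+H,\qquad H=\frac n{\sqrt d}D_uBD_u .$$
Put $c(t)=\beta_0^2\exp(-2\int_0^t\|x\|^2)$ and $z=\sqrt{n/c}\,x$. With $F(z)=-z\circ Bz^2$, the flow is exactly
$$\dot z=M^\circ z+\frac c{\sqrt d}F(z),\qquad \frac1{c(t)}=\beta_0^{-2}+2\int_0^t\langle z^2\rangle,\qquad z(0)=g. \tag{2}$$
In the fully observed case $B=0$, so $z(t)=e^{tuu^\top}g$. The direction does not depend on $\beta_0$, and the norm forgets a large $\beta_0$ in constant time.

For $p<1$, the term $F$ dominates while $c$ is large. We call (2) without the term $M^\circ z$ the *signal-free* system. In the clock $s=\frac2{\sqrt d}\int_0^tc$, with a prime denoting $d/ds$, its squared entries $y=z^2$ satisfy
$$y'=y\circ h,\qquad h=-By,\qquad y(0)=g^2,\qquad(\log c)'=-\sqrt d\,\langle y\rangle. \tag{3}$$
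Write $w_i(s)=\int_0^sy_i$. Let $g^{(i)}$ be $g$ with its $i$th entry set to zero, and let $y^{(i)}$ solve (3) from $(g^{(i)})^2$. This leave-one-out trajectory is independent of $g_i$ and of the $i$th row of $B$.

The threshold comes from the following heuristic, which the later sections make rigorous. Entry $i$ changes $\log y_j$ by about $-B_{ij}w_i$. This in turn raises $h_i$ by about $\sum_jB_{ij}^2y_jw_i\approx w_i$. Hence
$$w_i'=y_i\approx g_i^2+h_i(0)w_i+w_i^2/2 .$$
If $g_i^2=aL$ and $h_i(0)=b\sqrt L$, this equation blows up at time $\tau(a,b)/\sqrt L$. Since $h_i(0)$ is approximately $\mathcal N(0,3)$, the pairs that occur among $n$ entries are those with $a/2+b^2/6\le1$. Meanwhile, $c$ falls to order one at $s\approx2\log\beta_0/\sqrt d$. The first blow-up happens before this time when $\beta_0$ exceeds $\beta_c$.

Phase I is the initial period in which the signal-free system is accurate. Phase II is the rest of the trajectory.

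## 5 Phase I: Contraction

Let $s_0=2/\sqrt L$ and $Y=L^{120}$. Let $\sigma$ be the minimum of $s_0$ and the first time at which $\|y\|_\infty=4Y$. The lemmas of this section are proved in Appendix C. The first justifies the equation for a single entry.

**Lemma 5.1.** *With probability $1-O(n^{-10})$, for all $i$ and $s\le\sigma$,*
$$\langle y\rangle=1+O(\nu),\qquad|h_i(0)|\lesssim\sqrt L,\qquad h_i=h_i(0)+w_i+O(\nu)(\sqrt L+w_i).\tag{4}$$
*The same holds for every $y^{(l)}$, up to its own stopping time.*

Combining (4) with the extreme values of the initial data locates the first blow-up.

**Lemma 5.2.** *With probability $1-o(1)$, we have $\sigma=(\tau^\star+o(1))/\sqrt L$. Moreover, for $s\le(1-\gamma/2)\tau^\star/\sqrt L$,*
$$\|h\|_\infty\le K_\gamma\sqrt L,\qquad y_j\le K_\gamma g_j^2\quad\text{for all }j,\tag{5}$$
*where $K_\gamma$ is a constant. The bounds (5) also hold for every $y^{(l)}$.*

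To continue past $\sigma$, we show that one entry is far ahead of the rest.

**Lemma 5.3.** *Fix $A>121$ and let $Y_1=L^A$. With probability $1-o(1)$, there is an index $i$ with $\delta_{ii}=0$ such that $y_i$ first reaches $Y_1$ at a time $s_1\le(\tau^\star+o(1))/\sqrt L$, and $\|y^{(i)}\|_\infty\le Y$ on $[0,s_1]$.*

This entry then outgrows all of its neighbors together.

**Lemma 5.4.** *With probability $1-o(1)$, there are $i$ and $s_2\le(\tau^\star+o(1))/\sqrt L$ such that*
$$y_i(s_2)-\sum_j\delta_{ij}y_j(s_2)\ge2d .$$
*Moreover, $\langle y\rangle\le1+o(1)$ on $[0,s_2]$, and the Jacobian of $F$ satisfies $\int_0^{s_2}\|DF(\sqrt y)\|\,ds\le L^C$.*

## 6 Phase II: Trapping or Expansion

An entry that dominates its neighbors can lose its lead only slowly.

**Lemma 6.1.** *Let $\Phi_i=x_i^2-\sum_j\delta_{ij}x_j^2$. For all $t,t'\ge0$,*
$$\|x(t)\|^2\ge\Phi_i(t')-\frac{|t-t'|}{2p}.$$

*Proof.* Let $e_{jk}=\frac2p\delta_{jk}(x_jx_k-u_ju_k)x_jx_k$. Then $e_{jk}\ge-u_j^2u_k^2/(2p)$ and $\frac d{dt}x_j^2=-\sum_ke_{jk}$. Consequently,
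$$\dot\Phi_i=\sum_j\delta_{ij}\sum_{k\ne i}e_{jk}\ge-\frac1{2p},\qquad\frac d{dt}\|x\|^2\le\frac1{2p}.$$
Since $\|x\|^2\ge\Phi_i$, the first inequality covers $t\ge t'$ and the second covers $t\le t'$. ∎

**Proof of Theorem 3.2** In its own clock $s$, the full system is
$$z'=\tfrac12F(z)+\frac{\sqrt d}{2c}M^\circ z,\qquad(\log c)'=-\sqrt d\,\langle z^2\rangle .$$
We compare it with $z^0=\mathrm{sign}(g)\circ\sqrt y$ on $[0,s_2]$. As long as $\|z-z^0\|\le n^{-3}$, Lemma 5.4 gives
$$c\ge\beta_0^2\beta_c^{-2-o(1)}\ge n^3\Lambda^2 .$$
Also $\|M^\circ\|\le n$, and $DF$ varies by at most $1$ between $z$ and $z^0$. Gronwall's inequality then gives $\|z-z^0\|\le e^{L^C+1}\Lambda^{-2}$. This is less than $n^{-4}$ by (1), so the comparison holds up to $s_2$.

The corresponding original time is $t_2=\int_0^{s_2}\frac{\sqrt d}{2c}\,ds\le1$. At that time, $\Phi_i\ge c/n\ge n^2\Lambda^2$. Lemma 6.1 yields $\|x(t)\|^2\ge n^2\Lambda^2-n(t+1)$, which is at least $\Lambda^2$ for $t\le\Lambda^2$. ∎

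Below the threshold, Phase I ends at $t_0=1/n$, before any blow-up. Put
$$T=20L,\qquad N(t)=\langle z(t)^2\rangle^{1/2},\qquad Q=\sqrt\mu\,L^2 .$$
The next two lemmas assume the conditions of Theorem 3.1 and are proved in Appendix D.

**Lemma 6.2.** *With probability $1-o(1)$, on $[t_0,T]$,*
$$\|z\|_\infty\le QN,\qquad\|Bz^2\|_\infty\le Q^3N^2.\tag{6}$$
*On this interval $\dot z=(uu^\top+E)z$ for a matrix $E(t)$, and*
$$\|E\|\le\varepsilon(1+\|x\|^2),\qquad\|x\|^2\le8+2/t,\qquad N(t)\ge\tfrac12\max\Big\{1,\sup_{r\le t}N(r)\Big\}.\tag{7}$$

The difficulty is that a leave-one-out error can grow like $e^t$ in the direction $u$. We remove this growth by applying integer corrections in that direction. The corrections depend on the omitted row, but there are few enough possibilities for a union bound.

**Lemma 6.3.** *With probability $1-o(1)$, we have $N(T_1)>L$ at $T_1=\frac12L+3\log L$.*

**Proof of Theorem 3.1** Let $z_\perp=z-uu^\top z$. By (7), $\|z_\perp(t)\|\le2\sqrt n+\varepsilon\|z(t)\|$. Lemma 6.3 therefore gives $\|z_\perp\|\lesssim\|z\|/L$ on $[T_1,T]$. On this interval, $X=\|x\|^2$ satisfies
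$$\dot X/X=2(1-X)+O(L^{-2}).$$
By (2) and (7), $X(T_1)\gtrsim\min\{\beta_0^2,1/L\}$. Solving the linear equation for $1/X$ gives $|X(T^\star)-1|\lesssim1/L$. After a choice of the sign of $u$, the error $e=x-u$ satisfies $\|e(T^\star)\|\lesssim1/L$.

Direct expansion gives
$$e^\top\nabla f(x)=\|x\|^2\|e\|^2+(u^\top e)(x^\top e)+\frac n{\sqrt d}\Big[(e^2)^\top Bx^2+(u\circ e)^\top B(x\circ e)\Big].$$
The second term is at least $-\|e\|^3$, and by (6) the last has absolute value at most $\varepsilon\|e\|^2$. Thus $\frac d{dt}\|e\|\le-\frac12\|e\|$ on $[T^\star,T]$.

Since $T^\star\le11L$, we obtain $\|e(T)\|\le n^{-4}$. Up to constant factors, the bounds (6) hold throughout the ball of radius $3n^{-4}$ around $x(T)$. The same differential inequality therefore continues for all $t\ge T$. ∎

## 7 Discussion

We have shown that implicit regularization in rank-1 completion has a finite range, set by the first entry to blow up in a random Lotka–Volterra system. The results are asymptotic, concern noiseless gradient flow, and use a large exponent $C_0$ that we have not optimized.

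We have not determined the exact convergence time above the threshold or the width of the critical window. The extension to higher rank is also open. There the signal-free system no longer closes on the squared entries, so a replacement for (3) is needed.

---

# Appendix

Here *with high probability* (w.h.p.) refers to the sampling, given $g$. It means failure probability at most $n^{-D}$, where the constant $D$ is large enough for all the polynomial union bounds below.

## A Spectral Analysis and Concentration

The entries of $B$ are centered, have variance $(1-p)/n$, and are bounded by $d^{-1/2}$.

A symmetric matrix $X$ with independent centered entries bounded by $\sigma_*$ satisfies
$$\|X\|\lesssim\max_j\Big(\sum_k\mathbb EX_{jk}^2\Big)^{1/2}+\sigma_*\sqrt L$$
w.h.p. [15, Corollary 3.12 and Remark 3.13]. Hence, for a fixed vector $v$, w.h.p.
$$\|D_vBD_v\|\lesssim\|v\|_\infty\langle v^2\rangle^{1/2}+\|v\|_\infty^2\sqrt{L/d}.\tag{A.1}$$
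In particular, $\|B\|\lesssim1$ and $\|H\|\le\varepsilon$.

If $v$ is independent of row $i$, Bernstein's inequality gives
$$|(Bv)_i|\lesssim\sqrt\ell\,\langle v^2\rangle^{1/2}+\ell\|v\|_\infty/\sqrt d\tag{A.2}$$
with probability at least $1-2e^{-\ell}$. Applied to degrees and numbers of common neighbors, it also gives, w.h.p.,
$$\sum_j|B_{kj}B_{ij}|\lesssim p+L/d\qquad(k\ne i).\tag{A.3}$$

Let $\kappa=(B_{ji})_{j\ne i}$, and let the matrix $M$ be independent of $\kappa$. Then w.h.p.
$$\kappa^\top M\kappa=\frac{1-p}n\operatorname{tr}M+O\big(\|M\|\sqrt{L/d}\big).\tag{A.4}$$
To see this, write the symmetric part of $M$ as a difference of positive semidefinite matrices. For $M\succeq0$, the function $\|M^{1/2}\kappa\|$ is convex and $\sqrt{\|M\|/d}$-Lipschitz in the Bernoulli variables. By Talagrand's inequality [16], it has sub-Gaussian tails at this scale around its median. Its mean square is $(1-p)\operatorname{tr}M/n\le\|M\|$, which proves (A.4).

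We also use Hölder's inequality for Schatten norms:
$$\|D_vBD_{\tilde v}\|_F\le\|v\|_4\|B\|\|\tilde v\|_4.\tag{A.5}$$

## B Initialization

Let $\omega=\sqrt{1+g^2}$ and $S=\{j:g_j^2>\sqrt L\}$. Call $g$ *admissible* if
$$\|g\|_\infty^2\le25L,\quad|\langle g^2\rangle-1|+|\langle g^4\rangle-3|\le1/L,\quad\langle g^8\rangle\le200,\quad|S|\le ne^{-\sqrt L/4}.$$
By Gaussian tail bounds and Hoeffding's inequality after truncation, $g$ and all $g^{(l)}$ are admissible with probability $1-O(n^{-10})$. Note that $|S|/n$ is smaller than every fixed power of $1/L$.

**Lemma B.1.** *Let $a_i=g_i^2/L$ and $b_i=h_i(0)/\sqrt L$. With probability $1-o(1)$, we have $\max_i(a_i/2+b_i^2/6)\le1+o(1)$. For fixed $a,b>0$ with $a/2+b^2/6<1$, with probability $1-o(1)$ some $i$ has $a_i\ge a$ and $b_i\ge b$.*

*Proof.* Given an admissible $g$, the variable $h_i(0)$ is a sum of independent centered terms bounded by $25L/\sqrt d$, with total variance $3+o(1)$. Bernstein's inequality gives
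$$\mathbb P(g\text{ admissible},\ a_i\ge a,\ |b_i|\ge b)\le n^{-a/2-b^2/6+o(1)}.$$
A union bound over $i$ and over an arbitrarily fine finite grid of pairs $(a,b)$ proves the first claim.

For the second, $I=\{i:a_i\ge a\}$ has size $n^{1-a/2+o(1)}$ with probability $1-o(1)$. By (A.2), $h_i(0)=-\sum_{j\notin I}B_{ij}g_j^2+o(1)$ for all $i\in I$. Given $g$, these sums are independent and have variance $3+o(1)$.

Kolmogorov's lower bound [17, Lemma 8.1] states that a sum of independent centered terms bounded by $r$, with variance $v$, exceeds $t$ with probability at least $e^{-(1+o(1))t^2/(2v)}$ when $t^2/v\to\infty$ and $tr/v\to0$. Take $\bar b>b$ with $a/2+\bar b^2/6<1$. Each sum exceeds $\bar b\sqrt L$ with probability at least $n^{-\bar b^2/6-o(1)}$, so one of them does with probability $1-o(1)$. ∎

## C Phase I

### C.1 Growth of one entry

**Lemma C.1.** *Suppose that scalar functions on $[0,\bar s]\subset[0,s_0]$ satisfy $y'=hy$, $w=\int_0^sy$, $0\le y(0)\le26L$, and*
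$$w/2-C_1\sqrt L\le h\le2w+C_1\sqrt L.\tag{C.1}$$
*There is $C_2\ge4$, depending only on $C_1$, such that $y\le2C_2^2L$ while $w\le C_2\sqrt L$, and afterwards*
$$w^2/8\le y\le2w^2,\qquad w/4\le h\le3w .$$
*Consequently, $|h|\lesssim\sqrt L+\sqrt y$ and $\int_0^{\bar s}w\lesssim\log(2+y(\bar s))$. If $y(s)>2C_2^2L$, then $y$ increases after $s$, and $\bar s-s\lesssim y(s)^{-1/2}$.*

*Proof.* The identity $y=y(0)+\int h\,dw$ gives
$$w^2/4-C_1\sqrt L\,w\le y\le26L+C_1\sqrt L\,w+w^2 .$$
This proves the bounds on $y$ and $h$. The remaining claims follow by integrating $ds=dw/y$. ∎

We fix a universal $C_1$ such that $\|h(0)\|_\infty\le(C_1-1)\sqrt L$ w.h.p., which is possible by (A.2).

### C.2 Response to one entry

Fix an admissible $g$. For a trajectory $y$, let $m(s)=\max\{26L,\sup_{r\le s}\|y(r)\|_\infty\}$. Call the trajectory *$K$-regular* on $[0,\bar s]$ if, on this interval,
$$m\le KY,\qquad y_j\le K\omega_j^2\ \ (j\notin S),\qquad\int_0^{\bar s}\sqrt m\le K\log L .$$

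Fix $i$. Let $\bar B$ be $B$ without row and column $i$, let $\kappa=(B_{ji})_{j\ne i}$, and let $D(s)=\mathrm{diag}(y_j^{(i)}(s))_{j\ne i}$. Define
$$\partial_sU(s,r)=-\bar BD(s)U(s,r),\qquad U(r,r)=I,$$
$$\xi_i=-(By^{(i)})_i,\qquad R_i(s,r)=\kappa^\top D(s)U(s,r)\kappa .$$
None of these depends on $g_i$ or $\delta_{ii}$. For $j\ne i$ we have $y_j=y_j^{(i)}e^{\Delta_j}$, where
$$\Delta'=-\bar BD(e^\Delta-1)-\kappa y_i,\qquad\Delta(0)=0.\tag{C.2}$$

**Lemma C.2.** *Fix $K,A\ge1$. Let $\sigma_i\le s_0$ be the largest time up to which $y^{(i)}$ is $K$-regular. W.h.p., for $r\le s\le\sigma_i$,*
$$\langle y^{(i)}\rangle=1+O(\nu),\qquad\xi_i=h_i(0)+O(\nu\sqrt L),\qquad R_i(s,r)=1+O(\nu).\tag{C.3}$$
*On the same interval, until $y_i$ exceeds $L^A$,*
$$\|\Delta\|_\infty\le\varepsilon,\qquad\|\Delta\|\le L^{C_K}w_i+1,\qquad h_i(s)=\xi_i(s)+\int_0^sR_i(s,r)y_i(r)\,dr+O(\varepsilon),\tag{C.4}$$
*where $C_K$ does not depend on $A$.*

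*Proof.* Here $m$ refers to $y^{(i)}$.

**Norm of $U$.** Let $P_m$ be diagonal, with entries $\omega_j$ outside $S$ and $\sqrt m$ on $S$. Apply (A.1) at dyadic values of $m$. By monotonicity in the weights,
$$\|P_m\bar BP_m\|\lesssim\sqrt m\qquad(26L\le m\le KY).$$
We have $D\preceq KP_m^2$. So any solution of $v'=-\bar BDv$ satisfies, almost everywhere,
$$\|P_mv\|'\le\Big(\frac{m'}{2m}+CK\sqrt m\Big)\|P_mv\| .$$
By regularity, $\|U(s,r)\|$ is at most a power of $L$ that depends only on $K$.

**Trace of $DU$.** Split $D=D_0+D_1$ into its parts outside and inside $S$. The matrix $V=U-I$ satisfies
$$\partial_sV=-\bar BD_0V-\bar BD_0-\bar BD_1U .$$
In the norm $\|D_\omega V\|_F$, the first term has growth rate $O(\sqrt L)$. The second has norm $O(\sqrt n)$ by (A.5). The third has norm at most $L^C\sqrt{|S|}\le\sqrt n$. Since $s\le2/\sqrt L$, we get $\|V\|_F\lesssim\sqrt{n/L}$. Regularity gives $\|y^{(i)}\|\lesssim\sqrt n$, and hence
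$$\tfrac1n\operatorname{tr}(DU)=\langle y^{(i)}\rangle+O(L^{-1/2}).$$

**Motion of the other entries.** Let $q=-\int_0^sBy^{(i)}$. Then $y^{(i)}(s)=y^{(i)}(0)\circ e^q$ and $\langle q^2\rangle\lesssim1/L$. For $j\notin S$,
$$|y^{(i)}_j(s)-y^{(i)}_j(0)|\le K\omega_j^2\min\{1,|q_j|\}.$$
Cauchy–Schwarz and the bound on $|S|$ give $\langle(y^{(i)}(s)-y^{(i)}(0))^2\rangle\lesssim L^{-1/2}=\nu^2$.

Now condition on $\bar B$. Apply (A.2) to $y^{(i)}(s)-y^{(i)}(0)$ and to the rows of $U(s,r)$, and apply (A.4) to $DU$. This proves (C.3) and $\|U(s,r)\kappa\|_\infty\le\varepsilon$ on a time grid of mesh $n^{-3}$. All the relevant derivatives are at most $nL^C$, so the bounds hold at all times.

**Nonlinear remainder.** Let $\phi(t)=e^t-1-t$. By (C.2), $\Delta=\Delta^1+\Delta^2$, where the superscripts are labels and
$$\Delta^1=-\int_0^sU(s,r)\kappa\,y_i(r)\,dr,\qquad\Delta^2=-\int_0^sU(s,r)\bar BD(r)\phi(\Delta(r))\,dr .$$
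We have $\|\Delta^1\|\le L^{C_K}w_i$ and $\|\Delta^1\|_\infty\le\varepsilon$. While $\|\Delta\|_\infty\le1$,
$$\|\phi(\Delta)\|\le2\|\Delta^1\|_\infty\|\Delta^1\|+2\|\Delta^2\|^2 .$$
Thus $\sup\|\Delta^2\|\le\varepsilon+L^C\sup\|\Delta^2\|^2$, with suprema over $[0,s]$. By continuity from $s=0$, both $\|\Delta^2\|$ and $\|\phi(\Delta)\|$ are at most $\varepsilon$. Substituting in
$$h_i=\xi_i-\kappa^\top D\big(\Delta^1+\Delta^2+\phi(\Delta)\big)-B_{ii}y_i$$
completes the proof. ∎

### C.3 Proof of Lemma 5.1

We also show that $y$ is $K_0$-regular on $[0,\sigma]$ for a universal constant $K_0\ge4$. Apply Lemma C.2 to all $i$, with $K=3K_0$ and $A=121$. Let $\bar s=\min\{\sigma,\min_i\sigma_i\}$.

On $[0,\bar s]$, the estimates (C.3) and (C.4) imply (4). For large $n$, every entry therefore satisfies (C.1), whatever the fixed value of $K_0$. The constants in the next two observations depend only on $C_1$.

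First, let $j\notin S$. While $w_j\le\sqrt L$, we have $h_j\lesssim\sqrt L$. Hence $y_j\lesssim g_j^2\le\sqrt L$ and $w_j\lesssim1$. So $y_j\lesssim g_j^2$ on all of $[0,\bar s]$.

Second, once $m>2C_2^2L$, Lemma C.1 gives $m'\gtrsim m^{3/2}$. Hence $\int_0^{\bar s}\sqrt m\lesssim\log Y\lesssim\log L$.

These observations determine $K_0$, and $y$ is $K_0$-regular on $[0,\bar s]$. By (C.4), each $y^{(i)}$ is $2K_0$-regular there. No $\sigma_i$ can therefore equal $\bar s$ unless $\bar s=s_0$, so $\bar s=\sigma$. The same argument applies to each admissible $g^{(l)}$. ∎

### C.4 Proof of Lemma 5.2

Let $W=w_i/\sqrt L$. Integrating (4) against $dw_i$ gives, up to time $\sigma$,
$$\frac{dW}{d(s\sqrt L)}=\frac{y_i}L=a_i+b_iW+\frac{W^2}2+O(\nu)(W+W^2).$$

Note that $\tau(\lambda^2a,\lambda b)=\tau(a,b)/\lambda$, and that the range $W\ge K$ contributes at most $2/K$ to $\tau(a,b)$. By the first part of Lemma B.1, no $W$ reaches a given constant $K$ before $s\sqrt L=\tau^\star-2/K-o(1)$. Until then, (4) gives $\|h\|_\infty\lesssim\sqrt L$, so $y_j\lesssim g_j^2\ll Y$. This proves (5) and the lower bound on $\sigma$. Replacing $g$ by $g^{(l)}$ changes each $h_i(0)$ by at most $\varepsilon$, so the argument covers all $y^{(l)}$ at once.

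Conversely, choose $a,b>0$ with $a/2+b^2/6<1$ and with $\tau(a,b)$ arbitrarily close to $\tau^\star$. For the entry given by the second part of Lemma B.1, the right-hand side above is at least $(1-o(1))(a+bW+W^2/2)$. Since $W$ is finite at time $\sigma$, we get $\sigma\sqrt L\le\tau(a,b)+o(1)$. ∎

### C.5 Proof of Lemma 5.3

Let $r_i$ be the minimum of $s_0$ and the first time at which $\|y^{(i)}\|_\infty=Y$. On $[0,r_i]$, define $\hat y_i$ by
$$(\log\hat y_i)'=\xi_i+\int_0^sR_i(s,r)\hat y_i(r)\,dr,\qquad\hat y_i(0)=g_i^2,\tag{C.5}$$
with value $+\infty$ after a blow-up. Let $\mathcal R_i$ be the event that $|\xi_i|\le C_1\sqrt L$ and $\frac12\le R_i\le2$ up to time $r_i$. Put
$$\mathcal E_i=\mathcal R_i\cap\{\hat y_i(r_i)\ge2Y_1\},\qquad\mathcal N_i=\mathcal R_i\cap\{Y/4\le\hat y_i(r_i)<2Y_1\}.$$

**At most one $\mathcal E_i$ occurs.** By Section C.3, $y^{(i)}$ is $K_0$-regular on $[0,r_i]$. So, outside an event of probability $O(n^{-10})$, Lemma C.2 applies on $[0,r_i]$ for all $i$ with exponent $A+1$, and all $\mathcal R_i$ hold.

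Let $\zeta=\log(\hat y_i/y_i)$. While $|\zeta|\le1$ and $y_i\le L^{A+1}$, we have $|\zeta'(s)|\le\varepsilon+4w_i(s)\sup_{r\le s}|\zeta(r)|$. Lemma C.1 gives $\int w_i\lesssim\log L$, so Gronwall's inequality yields $|\zeta|\le\varepsilon$.

On $\mathcal E_i$, the entry $y_i$ thus reaches $Y_1$ by time $r_i$. Until it does, (C.4) keeps all other entries below $2Y$. Only one index can have this property, and therefore
$$\sum_i\mathbb P(\mathcal E_i)\le2.\tag{C.6}$$
Since $\mathcal E_i$ is independent of $\delta_{ii}$, the probability that some $\mathcal E_i$ occurs with $\delta_{ii}=1$ is at most $2p$.

**No $\mathcal N_i$ occurs.** Condition on everything except $g_i$, and assume $\mathcal R_i$. Since $R_i>0$, the solution of (C.5) increases with its initial value. We claim that if an initial value $q\le25L$ gives $\hat y_i(r_i)\ge Y/4$, then the initial value $qe^{1/L^2}$ gives at least $2Y_1$.

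We may assume that both solutions are finite. Let $\zeta$ now denote the logarithm of their ratio, viewed as a function of $w=\int\hat y_i$ for the smaller solution. It is increasing, and $\zeta(0)=L^{-2}$. For $w\ge C_2\sqrt L$, Lemma C.1 gives
$$\frac{d\zeta}{dw}\ge\frac1{2w^2}\cdot\frac12\int_0^w\zeta\ge\frac{\zeta(w/2)}{8w}.$$
Integrating from $2w$ to $4w$ gives $\zeta(4w)\ge\frac{13}{12}\zeta(w)$. After $\lceil40\log L\rceil$ such steps, $\zeta\ge L$ and $w\lesssim L^{56}$. This happens before $r_i$, because $w(r_i)\ge\sqrt{Y/8}=L^{60}/\sqrt8$. The claim follows.

Let $q_0$ be the infimum of the initial values for which $\hat y_i(r_i)\ge Y/4$. If $q_0\ge25L$, then $\mathcal N_i$ has conditional probability at most $n^{-12}$. Otherwise,
$$\mathcal N_i\subset\{q_0\le g_i^2\le q_0e^{1/L^2}\},\qquad\mathcal E_i\supset\{g_i^2>q_0e^{1/L^2}\}.$$
The Gaussian hazard rate at $t\ge0$ is at most $t+1$. Hence the first event has probability $O(1/L)$ times that of the second. By (C.6), $\sum_i\mathbb P(\mathcal N_i)\lesssim1/L$.

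**Conclusion.** Let $i$ be the first entry of $y$ to reach $Y/2$. By Lemma 5.2, it does so by time $(\tau^\star+o(1))/\sqrt L$. By (C.4), this is before $r_i$. At that time $\hat y_i\ge Y/4$, and $\hat y_i$ increases afterwards by Lemma C.1. Thus $\mathcal E_i\cup\mathcal N_i$ occurs. With probability $1-o(1)$, it is $\mathcal E_i$ that occurs, and $\delta_{ii}=0$. By Lemma C.1, growing from $Y/2$ to $Y_1$ takes time $O(Y^{-1/2})$. ∎

### C.6 Proof of Lemma 5.4

Take $i$ and $s_1$ from Lemma 5.3, and write $w=w_i$. Apply Lemmas 5.1 and C.1 to $y^{(i)}$. On $[0,s_1+1/Y]$ they give
$$\|y^{(i)}\|_\infty\le2Y,\quad\|By^{(i)}\|_\infty\lesssim\sqrt Y,\quad\langle y^{(i)}\rangle=1+o(1).$$
In particular,
$$\sum_j\delta_{ij}y^{(i)}_j=d\langle y^{(i)}\rangle-\sqrt d\,\xi_i=(1+o(1))d .$$

Put $\rho=\Delta+\kappa w$, so that $\rho'=-\bar BD(e^\Delta-1)$. By (C.4) and the bound $\int_0^{s_1}w\lesssim A\log L$,
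$$\|\rho(s_1)\|_\infty\le\varepsilon,\qquad\|\rho(s_1)\|\le L^{C_3},$$
where $C_3\ge122$ does not depend on $A$. We now choose $A$ so that $\sqrt{Y_1}=YL^{C_3+1}$. Note that $\sqrt{Y_1/2}\le w(s_1)\le\sqrt d$.

Let $s_2$ be the first time after $s_1$ at which one of the following holds:
$$w=8\sqrt d,\qquad\|\rho\|_\infty=1,\qquad\|\rho\|=2L^{C_3},\qquad s=s_1+1/Y .$$
Before $s_2$, we have $\Delta_j\le1+8p$, so $|e^{\Delta_j}-1|\lesssim|\Delta_j|$. Also,
$$h_i=\xi_i+\sum_{j\ne i}\kappa_jy^{(i)}_j(1-e^{-\kappa_jw})-\sum_{j\ne i}\kappa_jy^{(i)}_je^{-\kappa_jw}(e^{\rho_j}-1)+\frac{p\,y_i}{\sqrt d}.$$
This gives $dy_i/dw=h_i\le CY\sqrt d+py_i/\sqrt d$. Hence $y_i\lesssim Yd=o(n)$, and the solution exists up to $s_2$.

Every term of the first sum is nonnegative, and the neighbors of $i$ contribute $(1-o(1))\sqrt d\,(1-e^{-w/\sqrt d})$. The second sum and $\xi_i$ are $O(YL^{C_3})=o(\sqrt{Y_1})$. Therefore
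$$h_i\ge\tfrac12\min\{w,\sqrt d\}\ge w/16,\qquad y_i\ge w^2/32.\tag{C.7}$$
Using $ds=dw/y_i$, we obtain
$$s_2-s_1\lesssim Y_1^{-1/2},\qquad\int_{s_1}^{s_2}(w+\sqrt{y_i})\,ds\lesssim L.\tag{C.8}$$
The equation for $\rho$, together with (A.3), gives
$$\|\rho'\|\lesssim Y(w+\|\rho\|),\qquad\|\rho'\|_\infty\lesssim Y\big((p+L/d)w+\|\rho\|\big).$$
By (C.8), $\|\rho\|\le(1+o(1))L^{C_3}$ and $\|\rho\|_\infty=o(1)$ up to $s_2$. The only possible stopping condition is therefore $w(s_2)=8\sqrt d$.

It follows that $y_j\le(1+o(1))y^{(i)}_j$ for $j\ne i$, so $\langle y\rangle\le1+o(1)$. By (C.7), $y_i(s_2)\ge\frac72d$, whereas
$$\sum_j\delta_{ij}y_j=d\langle y\rangle-\sqrt d\,h_i\le(1+o(1))d .$$

Finally, $DF(z)=D_h-2D_zBD_z$. Separating row and column $i$ gives
$$\|DF(\sqrt y)\|\lesssim Y\big(1+\|\Delta\|+\sqrt{y_i}\big)+y_i/\sqrt d .$$
Its integral over $[0,s_2]$ is at most $L^C$, by (C.4), (C.8) and $w(s_2)=8\sqrt d$. ∎

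## D Phase II

Assume the conditions of Theorem 3.1. Constant factors may now depend on $\gamma$.

Let $z,\tilde z$ be two curves, with $c,\tilde c$ defined as in (2). In this section, $\Delta=\tilde z-z$. We have
$$\tilde cF(\tilde z)-cF(z)=\tilde cJ\Delta+(\tilde c-c)F(z),\qquad J=-D_{Bz^2}-D_{\tilde z}BD_{z+\tilde z}.\tag{D.1}$$
Subtracting the formulas for $1/c$ and $1/\tilde c$ gives
$$|\tilde c(t)-c(t)|\le2\big(c(t)+\tilde c(t)\big)\sup_{r\le t}\frac{\|\Delta(r)\|}{\|z(r)\|}.\tag{D.2}$$

### D.1 The state at the end of Phase I

Let $z^0$ be the signal-free solution. While (4) holds, its clock satisfies
$$(1-o(1))\sqrt d\,s(t)\le\log(1+3\beta_0^2t).$$
Hence $s(t_0)\le(1-\gamma/2)\tau^\star/\sqrt L$, and (5) holds on $[0,t_0]$. The same is true for the solutions started from each $g^{(l)}$.

Call $(g,B)$ *tame* if the following hold, with fixed constants:

- $g$ is admissible, $\|B\|\lesssim1$, and $\|D_\omega BD_\omega\|\lesssim\sqrt L$;
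- $s(t_0)\le s_0$;
- both $\langle y\rangle=1+O(\nu)$ and (5) hold on $[0,t_0]$.

This event has probability $1-o(1)$. Define
$$\Psi=\int_0^{s(t_0)}\big(\|h\circ u\|+\|D_\omega B(z^0\circ u)\|\big)\,ds .$$
Tameness and $s(t_0)$ are invariant under permutations of the indices and under sign changes of the entries of $g$. Averaging over these symmetries turns the squares of the two integrands into $\langle h^2\rangle$ and $\frac1n\|D_\omega BD_{z^0}\|_F^2$. Both are $O(1)$ on the tame event, the second by (A.5). Thus $\mathbb E[\Psi\mathbf 1_{\rm tame}]\lesssim L^{-1/2}$, and $\Psi\le\nu$ with probability $1-o(1)$.

**Lemma D.1.** *Let $(g,B)$ be tame. The following hold on $[0,t_0]$.*

*(a) The full solution satisfies $\|z-z^0\|\lesssim n^{-1/2}$.*

*(b) If the signal-free solution from $g^{(l)}$ satisfies (5), it is within $O(\sqrt L)$ of $z^0$.*

*(c) Suppose that $|\theta|\le1$, that $(g+\theta u,B)$ is tame, and that both pairs have $\Psi\le\nu$. Then their signal-free solutions differ by $\theta u$, up to an error of norm $O(\nu|\theta|)$.*

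*Proof.* Apply (D.1) to $z^0$ and the other curve $\tilde z$. In each case $|\tilde z_j|\lesssim\omega_j$; in (a) this holds as long as $\|\Delta\|\le1$. Hence $\|J\|\lesssim\sqrt L$. Moreover,
$$\|F(z^0)\|\le\|z^0\|_4\|h\|_4\lesssim\sqrt n\,L^{1/4}.$$
While $\|\Delta\|\le\sqrt n/10$, (D.2) gives $\tilde c\asymp c$ and $|\tilde c-c|\|F(z^0)\|\lesssim cL^{1/4}\sup\|\Delta\|$.

Since $\int_0^{t_0}c/\sqrt d\le L^{-1/2}$, Gronwall's inequality gives $\sup\|\Delta\|\lesssim\|\Delta(0)\|$ in (b) and (c). In (a), the extra term $M^\circ\tilde z$ gives $\sup\|\Delta\|\lesssim t_0\sqrt n$. These bounds justify the provisional assumptions and prove (a) and (b).

For (c), the formula for $J$ shows that $\int\tilde c\|Ju\|/\sqrt d$ is at most a constant times the sum of the two values of $\Psi$. A second application of Gronwall's inequality, to $\Delta-\theta u$, proves the claim. ∎

### D.2 Proof of Lemma 6.2

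By Lemma D.1(a), at time $t_0$ we have $N=1+o(1)$ and $\|z\|_\infty+\|Bz^2\|_\infty\lesssim\sqrt L$. We work on the maximal subinterval of $[t_0,T]$ on which (6) holds, and show that both inequalities remain strict.

**Proof of (7).** The matrix $E=H-\frac c{\sqrt d}D_{Bz^2}$ satisfies the first bound, because $cN^2=\|x\|^2$. Therefore $X=\|x\|^2$ satisfies $\dot X\le4X-X^2$. By (2), $X(t_0)\le n$, so comparison gives $X\le\max\{8,2/t\}$. In particular,
$$\int(1+\|x\|^2)\,dt\lesssim L.\tag{D.3}$$
Since $-\|E\|\le\frac d{dt}\log N\le1+\|E\|$, the last bound in (7) follows, together with $N\le2n^{20}$.

**Corrected leave-one-out curves.** Fix $l$. Let $\Pi$ set the $l$th entry of a vector to zero, and put $\tilde u=\Pi u$. A *candidate* $\tilde z$ is constructed as follows.

- On $[0,t_0]$, it is the signal-free solution from $g^{(l)}$.
- Afterwards, it solves (2) with $\Pi M^\circ\Pi$ in place of $M^\circ$.
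- At each time $t_0+k\le T$, $k\ge1$, it jumps by $\theta_k\tilde u$, where $\theta_k$ is an integer with $|\theta_k|\le n^{21}$.

There are $e^{O(L^2)}$ candidates. Each has $\tilde z_l=0$ and is independent of row $l$. Apply (A.2) with $\ell=CL^2$. W.h.p., for all $l$, all candidates, and all times in a grid of mesh $n^{-10}$ starting at $t_0$,
$$|(B\tilde z^2)_l|\lesssim L\|\tilde z\|_\infty^2,\qquad|(B(u\circ\tilde z))_l|\lesssim L\|u\|_\infty\|\tilde z\|_\infty.\tag{D.4}$$

Now select a candidate by choosing each $\theta_k$ to minimize the component of $\Pi\Delta$ along $\tilde u$. After each jump, this component has length at most $1$.

As long as $\|\Pi\Delta\|\le QN$, we have $\|\Delta\|\le2QN$ and $\|\tilde z\|_\infty\le3QN$. Then
$$\|J\|\lesssim Q^3N^2,\qquad|\tilde c-c|\lesssim cQ/\sqrt n,\qquad\|F(z)\|\le Q^3N^3\sqrt n .$$
Since $\|H\|+|u_l|\le\varepsilon$, identity (D.1) gives, between jumps,
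$$\frac d{dt}\Pi\Delta=\tilde u\tilde u^\top\Pi\Delta+e,\qquad\|e\|\le\varepsilon(1+\|x\|^2)N .$$
The component orthogonal to $\tilde u$ changes only through $e$. The parallel component is amplified by at most a constant factor between jumps. By Lemma D.1(b), (7) and (D.3),
$$\|\Pi\Delta\|\lesssim\sqrt L+\varepsilon N\ll QN .$$
So the provisional bound persists, and the chosen integers lie in the allowed range.

**Proof of (6).** Combine (D.4) with $\|\Delta\|\le2QN$. At grid times,
$$|(Bz^2)_l|\lesssim LQ^2N^2\ll Q^3N^2,\qquad|(Hz)_l|\le\varepsilon N .$$
These bounds extend to all times because $\|\dot z\|\lesssim n\|z\|$. Therefore
$$|\dot z_l|\le2\sqrt\mu\,N+\varepsilon\|x\|^2|z_l| .$$
By (7) and (D.3), $|z_l|\lesssim\sqrt L+\sqrt\mu\,LN\ll QN$. Both inequalities in (6) remain strict, so the interval is all of $[t_0,T]$. ∎

### D.3 Proof of Lemma 6.3

Call $(g,B)$ *slow* if it is tame, has $\Psi\le\nu$, satisfies (6) on $[t_0,T]$, and has $N(T_1)\le L$. It suffices to show that this event has probability $o(1)$.

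Suppose that $(g,B)$ and $(g+\theta u,B)$ are both slow, where $1/L\le|\theta|\le1$. Let $\Delta$ be the difference of their full solutions. By Lemma D.1(a) and (c),
$$\|\Delta-\theta u\|=o(|\theta|)\quad\text{on }[0,t_0].$$
Both solutions satisfy (7), so both have $\frac12\le N\le2L$ on $[t_0,T_1]$. By (6), (D.1) and (D.2),
$$\dot\Delta=uu^\top\Delta+e,\qquad\|e(t)\|\le\varepsilon\big(1+\|x\|^2+\|\tilde x\|^2\big)\sup_{r\le t}\|\Delta(r)\| .$$
Let $G=\sup_{t\le T_1}e^{-t}\|\Delta(t)\|$. Variation of constants and (D.3) give
$$e^{-t}\big\|\Delta(t)-e^{(t-t_0)uu^\top}\Delta(t_0)\big\|\le\varepsilon G .$$
Hence $G\lesssim|\theta|$, and
$$\|\Delta(T_1)\|\ge\tfrac12|\theta|e^{T_1}\ge\tfrac12L^2\sqrt n .$$
This is impossible, because both solutions have norm at most $L\sqrt n$ at time $T_1$.

Condition on $B$ and on the component of $g$ orthogonal to $u$. We have shown that, within each unit interval, the values of $u^\top g$ that give a slow pair have diameter at most $1/L$. Since $u^\top g$ is standard Gaussian, the probability of a slow pair is $O(1/L)$. ∎
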